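# A short proof of the central limit theorem for the weighted spatial median

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data and a fixed non-negative, square-integrable weight function, the weighted spatial median is asymptotically normal about the point where the weighted signs have mean zero, provided the Hessian in its sandwich covariance is finite and nonsingular. We prove this from two algebraic identities and one truncation. The proof uses no Taylor expansion, convexity lemma, uniform law of large numbers or preliminary consistency result. We also give a short consistency proof for a plug-in covariance estimator built from weighted signs and medians of group variances. That proof assumes elliptical data with finite positive definite covariance, consistent estimates of the center and the radial weights, and growing group sizes.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^p$. The *sign* of a vector is $S(x)=x/\|x\|$, with $S(0)=0$. Given a fixed measurable weight function $w\ge0$, a *sample weighted spatial median* is any measurable choice
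$$\hat\mu_w\in\arg\min_{\theta\in\mathbb R^p}\sum_{i=1}^n w(X_i)\|X_i-\theta\|.$$

The manuscript [17], whose material appears in a later form in Majumdar and Chatterjee [10], states two theorems. We take its Theorem 9.2, the asymptotic normality of $\hat\mu_w$, as the main one. Since [17] does not single out either theorem, we also prove its Theorem 9.4, on a plug-in covariance estimator.

The unweighted central limit theorem is classical [1, 2, 3], and a detailed account is given in [12]. See [16] for Hilbert spaces and weak assumptions. For the weighted case, [17] refers to the unweighted argument in [14], while [10] applies the theory of convex M-estimators of Haberman [7] and Niemiro [13].

The shortest earlier route we know is the form of that theory given by Hjort and Pollard [8, Theorem 2.1], which also avoids a separate consistency proof. Applied to the spatial median, it has four steps:

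1. Expand the expected objective to second order, controlling the singularity of the norm.
2. Bound the variance of the remainder at scale $n^{-1/2}$.
3. Pass from pointwise to locally uniform convergence by a convexity lemma.
4. Pass from closeness of objectives to closeness of minimizers by a second lemma.

Our argument needs none of these steps. We write the estimating equation exactly as a linear system, whose matrix is close to the empirical Hessian whenever recentering at $\hat\mu_w$ changes the signs little on average. The key point is that this change can be bounded without knowing where $\hat\mu_w$ is. For any data set, and any center $\mu$ carrying no weight,
$$\frac1n\sum_{i=1}^n w(X_i)\,\|S(X_i-\mu)-v_i\|^2\le 2\,\Big\|\frac1n\sum_{i=1}^n w(X_i)S(X_i-\mu)\Big\|,$$
where $v_i$ is the sign of $X_i-\hat\mu_w$, suitably defined at ties. At the true center, the right side tends to zero by the ordinary law of large numbers.

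The algebra we use is familiar: it underlies the Dunkl–Williams inequality [4]. Exact linearization is also standard for smooth estimating equations, where it comes from the mean value theorem and requires consistency. Our contribution is to use the displayed bound in place of consistency. We have not seen this done before.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 The location problem

Fix $\mu\in\mathbb R^p$ and put $w=w(X)$, $r=\|X-\mu\|$ and $u=S(X-\mu)$. The same quantities for $X_i$ carry the subscript $i$. Any term multiplied by a zero weight is read as zero. Define
$$A_w=E\Big[\frac wr\,(I_p-uu^T)\Big],\qquad B_w=E[w^2uu^T],\qquad \bar X_w=\frac1n\sum_{i=1}^n w_iu_i.$$
We use the following conditions.

**(W1)** $w\ge0$, $Ew^2<\infty$, and $w=0$ almost surely on $\{X=\mu\}$.

**(W2)** $E(w/r)<\infty$, and $A_w$ is nonsingular.

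**(W3)** $E(wu)=0$.

**Theorem 2.1.** *Under (W1)–(W3), the population weighted spatial median*
$$\mu_w=\arg\min_\theta E\big[w\,(\|X-\theta\|-\|X-\mu\|)\big]$$
*is unique and equals $\mu$. There are random matrices $M_n\to A_w$ almost surely such that $M_n(\hat\mu_w-\mu_w)=\bar X_w$. Consequently $\hat\mu_w\to\mu_w$ almost surely, and*
$$\sqrt n\,(\hat\mu_w-\mu_w)\rightsquigarrow N_p\big(0,\;A_w^{-1}B_wA_w^{-1}\big).$$

This contains Theorem 9.2 of [17]. There $X$ is elliptical with center $\mu$ and scatter $\Sigma$, and $w$ is a square-integrable function of $\|\Sigma^{-1/2}(X-\mu)\|$, so (W3) holds by symmetry. Non-negativity of $w$ is implicit in the minimization problem of [17] and explicit in [10].

The rest of (W1) and (W2) says only that $A_w^{-1}$ is defined. Indeed, the integrand of $A_w$ has trace $(p-1)w/r$, and $A_w=0$ when $p=1$. Subtracting $\|X-\mu\|$ in the population objective keeps it finite and does not change the minimizer when the original objective is finite. We need neither a density nor bounded weights.

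## 3 A plug-in estimator of the covariance matrix

In this section $X$ is elliptical with finite positive definite covariance matrix $\Sigma=\Gamma\Lambda\Gamma^T$, where $\Gamma$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Thus
$$X=\mu+R\,\Gamma\Lambda^{1/2}U,$$
with $U$ uniform on the unit sphere and independent of $R\ge0$. The weight $w$ is a function of $R$ that satisfies (W1) and is not almost surely zero.

The estimator in [17] uses the depth covariance matrix, whose definition is missing from that draft. Following [10], we take it and its sample version to be
$$D=E[w^2uu^T],\qquad \hat D=\frac1n\sum_{i=1}^n\hat w_i^2\,S(X_i-\hat\mu)S(X_i-\hat\mu)^T,$$
where $\hat\mu$ and $\hat w_i$ estimate $\mu$ and $w_i$. The plug-in estimator is built as follows.

1. Let $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_p)$ be an orthogonal matrix of eigenvectors of $\hat D$.
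2. Independently of the data, choose $k=k_n$ disjoint groups of $m=\lfloor n/k\rfloor$ indices. Let $C_j$ be the sample covariance matrix of group $j$, with divisor $m$.
3. Put $\hat\lambda_i=\mathrm{median}_{j\le k}\,(\hat\gamma_i^TC_j\hat\gamma_i)$, $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_p)$ and $\hat\Sigma=\hat\Gamma\hat\Lambda\hat\Gamma^T$.

**Theorem 3.1.** *In this setting, suppose that $\hat\mu\xrightarrow{P}\mu$, that $n^{-1}\sum_i(\hat w_i-w_i)^2\xrightarrow{P}0$, and that $m\to\infty$. Then $\|\hat\Sigma-\Sigma\|_F\xrightarrow{P}0$.*

This is Theorem 9.4 of [17], with its implicit assumptions written out. The condition on the weights follows from the uniform convergence assumed in [10]. The manuscript defers the choice of $k$ to [11], and some growth condition is necessary. For univariate normal data and fixed $m$, the estimator converges to the median of $\Sigma\chi^2_{m-1}/m$, which is smaller than $\Sigma$.

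The argument in [17] relies on asymptotic normality of $\hat\Gamma$ and on a concentration theorem from [11]. Ours uses neither, and it allows repeated eigenvalues. Two ingredients are known in closely related forms: consistency of sign covariance matrices with an estimated center [6], and preservation of the order of eigenvalues [5, 15]. We prove both below.

## 4 Proofs

**Lemma 4.1.** *Let $x,t\in\mathbb R^p$ with $x\ne0$, and put $r=\|x\|$, $u=x/r$ and $s=\|x-t\|$. Let $v$ satisfy $\|v\|\le1$ and $sv=x-t$, and put $q=(ru+sv)/(r+s)$. Then*
$$t^T(u-v)\ge\tfrac12\|t\|\,\|u-v\|^2,\tag{1}$$
$$u-v=r^{-1}(I_p-vq^T)\,t,\qquad \|vq^T-uu^T\|\le2\|u-v\|.\tag{2}$$

*Proof.* We have $t=ru-sv$. Also $s\|v\|^2=s$, since $v$ is a unit vector unless $s=0$. Hence
$$t^T(u-v)=(r+s)(1-u^Tv),\qquad q^Tt=r-s.$$
The first identity gives (1), because $r+s\ge\|t\|$ and $1-u^Tv\ge\frac12\|u-v\|^2$. The second gives $t-vq^Tt=r(u-v)$. Finally, $vq^T-uu^T=v(q-u)^T+(v-u)u^T$, and $q$ lies on the segment from $u$ to $v$. ∎

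*Proof of Theorem 2.1.* Put $t=\hat\mu_w-\mu$. The usual first-order condition [9] provides vectors $v_i$ with
$$\|v_i\|\le1,\qquad v_i=S(X_i-\hat\mu_w)\ \text{ if }X_i\ne\hat\mu_w,\qquad \sum_iw_iv_i=0.\tag{3}$$
To verify this, let $g=\sum_iw_iS(X_i-\hat\mu_w)$, and let $W$ be the total weight of the observations equal to $\hat\mu_w$. The one-sided derivative of the objective at $\hat\mu_w$ along $g$ is $W\|g\|-\|g\|^2$. It is non-negative, so $\|g\|\le W$. At the tied observations take $v_i=-g/W$, or $v_i=0$ if $W=0$.

Apply Lemma 4.1 to each $x=X_i-\mu$ with $w_i>0$, multiply by $w_i$, and average. By (3), the average of $w_i(u_i-v_i)$ is $\bar X_w$. Thus (2) gives
$$\bar X_w=M_nt,\qquad M_n=\frac1n\sum_i\frac{w_i}{r_i}(I_p-v_iq_i^T).\tag{4}$$
Likewise (1), divided by $\|t\|$, gives
$$\frac1n\sum_iw_i\|u_i-v_i\|^2\le2\|\bar X_w\|.\tag{5}$$
If $t=0$, the left side of (5) is zero.

Let $A_n=n^{-1}\sum_i(w_i/r_i)(I_p-u_iu_i^T)$ and $\bar w=n^{-1}\sum_iw_i$, and fix $\delta>0$. Use $\|u_i-v_i\|\le2$ where $r_i<\delta$, and the Cauchy–Schwarz inequality with (5) elsewhere. By (2),
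$$\|M_n-A_n\|\le\frac2n\sum_i\frac{w_i}{r_i}\|u_i-v_i\|\le\frac4n\sum_i\frac{w_i}{r_i}\mathbf 1\{r_i<\delta\}+\frac2\delta\sqrt{2\bar w\,\|\bar X_w\|}.\tag{6}$$
By the strong law, $A_n\to A_w$, $\bar w\to Ew$ and $\bar X_w\to0$ almost surely. Therefore, almost surely,
$$\limsup_n\|M_n-A_w\|\le4E\big[(w/r)\mathbf 1\{r<\delta\}\big].$$
Letting $\delta\downarrow0$ along a sequence gives $M_n\to A_w$ almost surely. So $M_n$ is eventually invertible, and (4) becomes $t=M_n^{-1}\bar X_w$. In particular $t\to0$ almost surely. Since $\sqrt n\,\bar X_w\rightsquigarrow N_p(0,B_w)$, Slutsky's lemma gives the stated limit law for $\sqrt n\,t$.

It remains to identify $\mu_w$. By (W3), the population objective at $\theta$ equals
$$E\big[w\{\|X-\theta\|-u^T(X-\theta)\}\big]\ge0,$$
and it vanishes at $\theta=\mu$. If it vanishes at $\theta$, then $\theta-\mu$ is almost surely a multiple of $u$ on $\{w>0\}$. This gives $A_w(\theta-\mu)=0$, so $\theta=\mu$. ∎

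*Remark.* The proof uses minimality of $\hat\mu_w$ only through (3). It therefore covers any solution of $\sum_iw_iS(X_i-\hat\mu_w)=0$, the equation used for computation in [17]. The limit law also holds if $n^{-1}\sum_iw_iv_i=\rho_n=o_P(n^{-1/2})$. In that case, replace $\bar X_w$ by $\bar X_w-\rho_n$ in (4)–(6) and use convergence in probability.

*Proof of Theorem 3.1.* We establish three facts and then combine them.

*(a) $\hat D\xrightarrow{P}D$.* Put $t=\hat\mu-\mu$, $v_i=S(X_i-\hat\mu)$, $Y_i=w_iu_i$ and $\hat Y_i=\hat w_iv_i$. By (2), $\|u_i-v_i\|\le2\|t\|/r_i$ when $r_i>0$. Hence, for every $\delta>0$,
$$\frac1n\sum_i\|\hat Y_i-Y_i\|^2\le\frac2n\sum_i(\hat w_i-w_i)^2+\frac8n\sum_iw_i^2\Big(\mathbf 1\{r_i<\delta\}+\frac{\|t\|^2}{\delta^2}\Big).$$
The right side converges in probability to $8E[w^2\mathbf 1\{r<\delta\}]$, which tends to zero with $\delta$ by (W1). So the left side is $o_P(1)$. The Cauchy–Schwarz inequality now gives $\hat D-n^{-1}\sum_iY_iY_i^T\xrightarrow{P}0$, and the law of large numbers proves (a).

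*(b) $\Sigma=h(D)$ for some polynomial $h$.* By independence of $R$ and $U$, and invariance of $U$ under sign changes of its coordinates,
$$D=(Ew^2)\,\Gamma\,\mathrm{diag}(d_1,\dots,d_p)\,\Gamma^T,\qquad d_i=E\frac{\lambda_iU_i^2}{\sum_j\lambda_jU_j^2}.$$
Suppose $\lambda_i>\lambda_l$, and put $K=\sum_{j\ne i,l}\lambda_jU_j^2$. Exchanging $U_i$ and $U_l$ in the formula for $d_l$ shows that
$$d_i=E\frac{U_i^2}{U_i^2+(\lambda_lU_l^2+K)/\lambda_i}>E\frac{U_i^2}{U_i^2+(\lambda_iU_l^2+K)/\lambda_l}=d_l.$$
Thus $d_i=d_l$ implies $\lambda_i=\lambda_l$. Interpolation then gives a polynomial with $h(d_i\,Ew^2)=\lambda_i$ for all $i$, which proves (b).

*(c) $\Delta_n:=\max_i|\hat\lambda_i-\hat\gamma_i^T\Sigma\hat\gamma_i|\xrightarrow{P}0$.* For real numbers $a_1,\dots,a_k$ and $b$, at least half of the $a_j$ are at least as far from $b$ as their median is. Hence $|\mathrm{median}_j\,a_j-b|\le(2/k)\sum_j|a_j-b|$. Since each $\hat\gamma_i$ is a unit vector,
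$$\Delta_n\le\frac2k\sum_j\|C_j-\Sigma\|,\qquad\text{so}\qquad E\Delta_n\le2E\|C_1-\Sigma\|.$$
Write $C_1=m^{-1}\sum_l\epsilon_l\epsilon_l^T-\bar\epsilon\bar\epsilon^T$, where $\epsilon_l=X_l-\mu$ and $l$ ranges over the first group. The first term tends to $\Sigma$ in $L^1$ by the law of large numbers, and $E\|\bar\epsilon\|^2=\mathrm{Tr}(\Sigma)/m\to0$. This proves (c).

Finally, $\hat\Gamma^Th(\hat D)\hat\Gamma$ is diagonal. By (b), the off-diagonal entries of $\hat\Gamma^T\Sigma\hat\Gamma$ are therefore those of $\hat\Gamma^T\{h(D)-h(\hat D)\}\hat\Gamma$. Separating diagonal and off-diagonal entries,
$$\|\hat\Sigma-\Sigma\|_F^2=\|\hat\Lambda-\hat\Gamma^T\Sigma\hat\Gamma\|_F^2\le p\,\Delta_n^2+\|h(\hat D)-h(D)\|_F^2.$$
The right side tends to zero in probability by (a) and (c). ∎
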